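# A Short Proof of the Classification of TDI-Subspaces of $C(\mathbb{R}^d)$

Claude

*Autonomous unpublished manuscript*

Pinkus described the closed subspaces of $C(\mathbb{R}^d)$ that are invariant under translations and coordinatewise dilations, and the functions that generate proper ones. We derive both results from one interpolation identity. The classification then takes a single short induction, which also produces a continuous projection onto each such subspace.

## 1. Introduction

Which closed subspaces of $C(\mathbb{R}^d)$ are preserved by every substitution

$$f(x_1,\dots,x_d)\longmapsto f(a_1x_1+b_1,\dots,a_dx_d+b_d),\qquad \mathbf a,\mathbf b\in\mathbb{R}^d\,? \tag{1}$$

The topology is that of locally uniform convergence. Pinkus [10] came to this question through a density problem for neural networks, and answered it completely. Each such subspace is a finite sum of spaces obtained by bounding the degree in some variables and leaving the others free.

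We give a simpler proof of this theorem and of the accompanying density criterion. The idea is to decompose the identity operator on the subspace, instead of decomposing its members one at a time. Each monomial missing from the subspace yields a linear relation among interpolation operators, and these relations provide the decomposition. Beyond calculus, we use only the Weierstrass approximation theorem.

## 2. Preliminaries and History

Following [10], a *TDI-subspace* is a closed linear subspace of $C(\mathbb{R}^d)$ preserved by all the maps (1), and $\mathcal M_f$ is the closed span of the images of $f$ under these maps. Let $\mathcal Z=(\mathbb{Z}_+\cup\{\infty\})^d$, ordered coordinatewise. For $\mathbf k\in\mathcal Z$ put

$$\mathcal A_{\mathbf k}=\overline{\operatorname{span}}\,\{\mathbf x^{\mathbf r}:\mathbf r\in\mathbb{Z}_+^d,\ \mathbf r\le \mathbf k\}.$$

Sums of subspaces are algebraic, with no closure taken, and the empty sum is $\{0\}$.

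Write $\partial_i=\partial/\partial x_i$ and $D^{\mathbf r}=\partial_1^{r_1}\cdots\partial_d^{r_d}$. The equation $D^{\mathbf r}f=0$ holds *weakly* if $\int f\,D^{\mathbf r}\phi=0$ for every $\phi\in C_0^\infty(\mathbb{R}^d)$. Replacing $\phi$ by $\phi(\mathbf b-\cdot)$ shows that this is the same as $D^{\mathbf r}(f*\phi)=0$ for every such $\phi$.

Let $\Delta_if(\mathbf x)=f(\mathbf x+\mathbf e_i)-f(\mathbf x)$. The terms of Newton's interpolation series in the variable $x_i$ are

$$Q_{i,j}f=\binom{x_i}{j}\,(\Delta_i^jf)\big|_{x_i=0},\qquad j\in\mathbb{Z}_+ .$$

We also set $Q_{i,\infty}=I$, the identity, and

$$Q_{\mathbf k}=Q_{1,k_1}\cdots Q_{d,k_d},\qquad \mathbf k\in\mathcal Z .$$

For finite $j$, the operator $Q_{i,j}$ is a finite sum of maps that set $x_i$ equal to a constant and then multiply by a polynomial in $x_i$. It is therefore continuous on $C(\mathbb{R}^d)$, preserves smoothness, and commutes with $\partial_l$ and $Q_{l,m}$ for $l\ne i$.

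We need two further facts. First, if $h$ is a polynomial of degree less than $n$ in $x_i$, with coefficients depending on the other variables, then

$$h-\sum_{j<n}Q_{i,j}h=0\qquad\text{and}\qquad Q_{i,j}h=0\quad(n\le j<\infty). \tag{2}$$

(For $n=0$ the hypothesis means $h=0$.) This is Newton's formula. It is immediate on the basis $\binom tm$, $m<n$, because the $j$th difference of $\binom tm$ at $0$ is $\delta_{jm}$.

Second, $Q_{\mathbf k}f$ is the product of $\prod_{k_i<\infty}\binom{x_i}{k_i}$ and a continuous function of those $x_i$ for which $k_i=\infty$. Approximating that function by polynomials gives

$$Q_{\mathbf k}f\in\mathcal A_{\mathbf k}\qquad\text{for all } f\in C(\mathbb{R}^d). \tag{3}$$

Theorems 1 and 4 below are Theorems 3 and 5 of [10]. The classification is quoted, without a new proof, by Almira and Abu-Helaiel [1] and by Almira and Székelyhidi [2], and we know of no proof other than the original. Sternfeld and Weit [13] had earlier treated the analogous problem in $C(\mathbb{C})$, and Harasymiv [6] had studied the invertible maps (1) on spaces of tempered distributions.

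The original proof starts with a smoothing argument going back to Schwartz [12]. It then takes four steps.

1. The representation (4) below, for weak solutions of $D^{\mathbf r}f=0$, is invoked as a folk theorem.
2. That representation is iterated to put $f$ into a normal form.
3. Maximal terms are removed from the normal form one by one to determine $\mathcal M_f$ [10, Propositions 7 and 8].
4. Antichains in $\mathcal Z$ are shown to be finite [10, Lemma 6], a version of Dickson's lemma [3]. This gives the passage from $\mathcal M_f$ to a general subspace.

We keep the smoothing argument. Lemma 2 is Corollary 4 of [10], reproved without duality in the manner of Leshno, Lin, Pinkus and Schocken [7]. The four later steps are replaced by Lemma 3 and one induction.

Multiplying univariate interpolation remainders, as in Lemma 3, is a classical device. It belongs to the theory of pseudo-polynomials (Marchaud [9], Popoviciu [11]) and to blending interpolation (Gordon [5]). For Newton interpolation on finite lower sets, see Dyn and Floater [4]. Our induction fixes coordinates successively, as do the usual proof of Dickson's lemma and the proof of [10, Lemma 6]. What we add is to run this induction on the operators $Q_{\mathbf k}$, so that the decomposition and its finiteness are obtained together.

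## 3. TDI-Subspaces

We begin with the density criterion, on which the first two neural network examples of [10] are based. The second of these is the model of Lenze [8].

**Theorem 1** (Pinkus [10]). *Let $f\in C(\mathbb{R}^d)$. Each of the following conditions implies the other two.*

(a) *$\mathcal M_f$ is a proper subspace of $C(\mathbb{R}^d)$.*

(b) *There is an $\mathbf r\in\mathbb{Z}_+^d$ such that $D^{\mathbf r}f=0$ weakly.*

(c) *There are $\mathbf r\in\mathbb{Z}_+^d$ and continuous functions $g_{ij}$, with $g_{ij}$ independent of $x_i$, such that*

$$f(\mathbf x)=\sum_{i=1}^d\sum_{j<r_i}g_{ij}(\mathbf x)\,x_i^j. \tag{4}$$

Two lemmas serve both this theorem and the classification.

**Lemma 2.** *Let $W$ be a TDI-subspace with $\mathbf x^{\mathbf r}\notin W$. Then $D^{\mathbf r}f=0$ weakly for every $f\in W$.*

*Proof.* Let $f\in W$, $\phi\in C_0^\infty(\mathbb{R}^d)$ and $g=f*\phi$. The Riemann sums of $\int f(\cdot-\mathbf y)\phi(\mathbf y)\,d\mathbf y$ lie in $W$ and converge locally uniformly to $g$, so $g\in W$. Hence the smooth function

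$$G(\mathbf a,\mathbf x)=g(a_1x_1+b_1,\dots,a_dx_d+b_d)$$

belongs to $W$, as a function of $\mathbf x$, for all $\mathbf a$ and $\mathbf b$. So do its successive derivatives in $\mathbf a$, since each is a locally uniform limit of difference quotients of the preceding one. Differentiating $r_i$ times in each $a_i$ and setting $\mathbf a=\mathbf 0$ gives

$$(D^{\mathbf r}g)(\mathbf b)\,\mathbf x^{\mathbf r}\in W.$$

As $\mathbf x^{\mathbf r}\notin W$, we have $(D^{\mathbf r}g)(\mathbf b)=0$ for all $\mathbf b$. ∎

**Lemma 3.** *Let $f\in C(\mathbb{R}^d)$ satisfy $D^{\mathbf r}f=0$ weakly, and let $\mathbf r\le\mathbf k\in\mathcal Z$. Then*

$$\prod_{i:\,k_i<\infty}Q_{i,k_i}\ \prod_{i:\,k_i=\infty}\Bigl(I-\sum_{j<r_i}Q_{i,j}\Bigr)f=0. \tag{5}$$

*Proof.* Let $T_i$ be the factor in (5) with index $i$. By (2), for smooth $h$,

$$\partial_i^{r_i}h=0\quad\Longrightarrow\quad T_ih=0. \tag{6}$$

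Let $g=f*\phi$ with $\phi\in C_0^\infty(\mathbb{R}^d)$, so that $\partial_1^{r_1}\cdots\partial_d^{r_d}g=0$. Operators with different indices commute, so in this equation we may replace $\partial_i^{r_i}$ by $T_i$ for $i=1,\dots,d$ in turn. At the $i$th step we apply (6) to

$$h=T_1\cdots T_{i-1}\,\partial_{i+1}^{r_{i+1}}\cdots\partial_d^{r_d}g .$$

Thus $T_1\cdots T_d\,g=0$. Now let $\phi$ run through an approximate identity. Then $g\to f$ locally uniformly, and (5) follows by continuity of the $T_i$. ∎

*Proof of Theorem 1.* ((a) ⇒ (b)). By the Weierstrass theorem, some monomial lies outside $\mathcal M_f$. Apply Lemma 2.

((b) ⇒ (c)). Multiply out (5) with $\mathbf k=(\infty,\dots,\infty)$. One term is $f$. Every other term is $\binom{x_i}{j}$ times a continuous function independent of $x_i$, for some $i$ and some $j<r_i$. This gives (4).

((c) ⇒ (a)). The continuous linear functional

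$$\lambda_{\mathbf r}(h)=(\Delta_1^{r_1}\cdots\Delta_d^{r_d}h)(\mathbf 0)$$

vanishes on all functions of the form (4), and the maps (1) preserve that form. Hence $\lambda_{\mathbf r}$ vanishes on $\mathcal M_f$. But $\lambda_{\mathbf r}(\mathbf x^{\mathbf r})=r_1!\cdots r_d!\neq0$. ∎

We turn to the classification. Its proof uses the two lemmas but not Theorem 1.

**Theorem 4** (Pinkus [10]). *For every TDI-subspace $W$ of $C(\mathbb{R}^d)$ there is a finite set $K\subset\mathcal Z$ such that*

$$W=\sum_{\mathbf m\in K}\mathcal A_{\mathbf m}.$$

*Proof.* Call $\mathbf m\in\mathcal Z$ *admissible* if $\mathcal A_{\mathbf m}\subseteq W$. We claim that every $Q_{\mathbf k}$ agrees on $W$ with a finite linear combination of operators $Q_{\mathbf m}$ with $\mathbf m$ admissible. We use induction on the number $n$ of infinite coordinates of $\mathbf k$.

If $\mathbf k$ is admissible, there is nothing to prove. Otherwise, since $W$ is a closed subspace, $\mathbf x^{\mathbf r}\notin W$ for some $\mathbf r\le\mathbf k$. By Lemmas 2 and 3, identity (5) holds with this one $\mathbf r$ for all $f\in W$. Multiply it out. One term is $Q_{\mathbf k}f$. Each of the finitely many others is $\pm Q_{\mathbf m}f$, where $\mathbf m$ arises from $\mathbf k$ by making at least one infinite coordinate finite. If $n=0$ there are no other terms, so $Q_{\mathbf k}=0$ on $W$. If $n>0$ the induction hypothesis applies to each of them. This proves the claim.

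Apply the claim to $Q_{(\infty,\dots,\infty)}=I$. We obtain a finite set $K$ of admissible indices and constants $c_{\mathbf m}$ such that

$$f=\sum_{\mathbf m\in K}c_{\mathbf m}Q_{\mathbf m}f\qquad\text{for all }f\in W. \tag{7}$$

By (3), $W\subseteq\sum_{\mathbf m\in K}\mathcal A_{\mathbf m}$. The reverse inclusion holds because each $\mathbf m\in K$ is admissible. ∎

*Remark 1.* The operator $\sum_{\mathbf m\in K}c_{\mathbf m}Q_{\mathbf m}$ maps all of $C(\mathbb{R}^d)$ into $W$ by (3), and is the identity on $W$ by (7). So every TDI-subspace is the range of a continuous projection. For example, let $W$ consist of the functions $g(x_1)+h(x_2)$ in $C(\mathbb{R}^2)$. The missing monomial $x_1x_2$ ends the induction in one step, and (7) reads

$$f(x_1,x_2)=f(x_1,0)+f(0,x_2)-f(0,0).$$

*Remark 2.* Conversely, every finite sum $V=\sum_{\mathbf k\in K}\mathcal A_{\mathbf k}$ is a TDI-subspace. It is invariant because the maps (1) are continuous and raise the degree in no variable. To see that it is closed, apply Theorem 4 to $\overline V$. It then suffices to show that $\mathcal A_{\mathbf m}\subseteq\overline V$ implies $\mathcal A_{\mathbf m}\subseteq V$.

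Form $\mathbf r$ from $\mathbf m$ by replacing each $\infty$ by an integer larger than every finite coordinate occurring in $K$. Since $\mathbf x^{\mathbf r}\in\overline V$ and $\lambda_{\mathbf r}(\mathbf x^{\mathbf r})\neq0$, the functional $\lambda_{\mathbf r}$ is nonzero on some $\mathcal A_{\mathbf k}$ with $\mathbf k\in K$. This forces $\mathbf r\le\mathbf k$, hence $\mathbf m\le\mathbf k$, and so $\mathcal A_{\mathbf m}\subseteq V$.
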